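\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\xc}{{\sc exact 3-cover}}

\begin{document}
\title{\bf Short proofs for Pareto optimal course allocation with prerequisites and corequisites under lexicographic preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cechl\'arov\'a, Klaus and Manlove studied Pareto optimal matchings (POMs) of applicants to courses that have prerequisites or corequisites. We give simpler proofs of their main theorems for lexicographic preferences.

For compulsory prerequisites, one set inclusion shows that their sequential mechanism finds a POM, provided that each applicant has as many turns as her capacity. A short reduction from 3-colouring shows that testing a matching for Pareto optimality is co-NP-complete. This reduction also works when all applicants have the same prerequisites, a case that they left open.

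Their three reductions concerning matchings of maximum size are replaced by one construction from exact cover. It shows that a largest POM is NP-hard to find under prerequisites. Under corequisites it shows that, unless P=NP, a largest POM cannot be approximated within $N^{1-\varepsilon}$ for any $\varepsilon>0$, where $N$ is the total capacity of the applicants.
\end{abstract}

\section{Introduction}\label{s_intro}
When places on university courses are scarce, a minimal requirement on an allocation is Pareto optimality: it should be impossible to help one student without harming another. If each student needs a single place, such an allocation is found by letting the students choose one after another \cite{AS98,ACMM04}. If they need several places, they can take turns, picking one course at a time \cite{BL11,BC12}.

Cechl\'arov\'a et al.\ \cite{CEFMMP14} proved that taking turns gives a Pareto optimal matching (POM) when preferences are lexicographic and every subset of a feasible bundle of courses is feasible. They also showed that a largest POM is NP-hard to find when courses have prices and students have budgets. Further hardness results under lexicographic preferences are due to Cechl\'arov\'a and Fleiner \cite{CF16}, for courses with lower quotas, and to Bir\'o and Cs\'aji \cite{BC22}, for markets with preferences on both sides.

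\subsubsection*{Prerequisites and corequisites}
A subset of a feasible bundle need not be feasible if one course requires another as a \emph{prerequisite}, or if some courses are \emph{corequisites} and must be taken together. These constraints were investigated by Cechl\'arov\'a, Klaus and Manlove \cite{CKM16}. We use the numbering of the arXiv version of their paper, and compare our proofs with the ones given there. For lexicographic preferences, their main results are as follows.
\begin{itemize}\itemsep0pt
\item Under compulsory prerequisites, a sequential mechanism finds a POM in polynomial time (Theorem 5).
\item In the same model, it is NP-complete to decide whether a given matching is dominated (Theorem 9).
\item A largest POM is NP-hard to find under prerequisites (Theorems 10 and 12, Corollary 11), and NP-hard to approximate within $N^{1-\varepsilon}$ under corequisites, where $N$ is the total capacity of the applicants (Theorem 19).
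\end{itemize}

\subsubsection*{Our contribution}
We reprove all of these results, keeping every restriction on the instances and the bound on the running time. The only facts that we import are the NP-completeness of exact cover by 3-sets and of 3-colouring in graphs of maximum degree 4. The results of \cite{CKM16} on additive preferences and alternative prerequisites are not treated here.

The largest saving is for the third group of results. In \cite{CKM16} it takes three reductions, one from independent set and two from a bounded-occurrence version of satisfiability. We use one construction, which has no variable or clause gadgets. All applicants rank the courses in the same order, so any matching that assigns every course is automatically a POM. Two devices are borrowed from \cite{CKM16}: dummy courses that occupy the unused sets of an exact cover instance (their Theorem 9), and an extra applicant whose last resort is a very large set of corequisites (their Theorem 19).

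For testing Pareto optimality, we place the applicants on a cycle so that each can improve only by taking a course from the next. This removes the coordinating applicant and the counting argument of the original reduction. A cycle that forces agents to improve together also occurs, within a larger construction for two-sided preferences, in \cite[Theorem 4.2]{BC22}. Our reduction has complete preference lists and bounded capacities, and a variant of it has the same prerequisites for all applicants. For the testing problem, this answers two questions in \cite[Section 6]{CKM16}.

For the sequential mechanism we keep the idea of \cite{CKM16}, which is to examine the first point where a rival matching departs from the output. The gain here is more modest. One inclusion replaces the separate arguments for the two kinds of capacity, and the time bound needs no transitive closure.

Section \ref{s_def} fixes notation. Sections \ref{s_pr} and \ref{s_coreq} deal with prerequisites and corequisites respectively, and Section \ref{s_open} lists some remaining questions.

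\section{Definitions and notation}\label{s_def}
\subsection{Basic Course Allocation problem}
We are given a set $A$ of \emph{applicants} and a set $C$ of $n_2$ \emph{courses}. Every $x\in A\cup C$ has a positive integer \emph{capacity} $q(x)$. Every applicant $a$ has a strictly ordered list $P(a)$ of \emph{acceptable} courses, and a pair $(a,c)$ is \emph{acceptable} if $c\in P(a)$. Put $N=\sum_{a\in A}q(a)$ and $L=\sum_{a\in A}|P(a)|$. A \emph{master list} is an ordering of $C$ of which every $P(a)$ is a subsequence.

For a set $M$ of acceptable pairs, $M(a)=\{c:(a,c)\in M\}$ is the \emph{bundle} of $a$, and $M(c)=\{a:(a,c)\in M\}$. We call $M$ a \emph{matching} if $|M(x)|\le q(x)$ for all $x\in A\cup C$ and every bundle obeys the constraints of the relevant model below. The \emph{size} of $M$ is $|M|$, and $x$ is \emph{full} if $|M(x)|=q(x)$.

Preferences are \emph{lexicographic} throughout: of two distinct bundles $B$ and $B'$, an applicant prefers the one that contains her best course in the symmetric difference $B\oplus B'$. In particular, she is never indifferent between distinct bundles. A matching $M'$ \emph{dominates} $M$ if some applicant prefers her bundle in $M'$ and none prefers her bundle in $M$. A \emph{POM} is an undominated matching.

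\subsection{Compulsory prerequisites}
In the model {\sc capr}, each applicant $a$ has a strict partial order $\to_a$ on $C$, where $c\to_a c'$ means that $c'$ is a \emph{prerequisite} of $c$. The order is given by its covering pairs, the \emph{immediate} prerequisites. Let $\Delta_a$ be the number of these pairs, and put $\Delta=\sum_{a\in A}\Delta_a$.

Let $D_a(c)$ consist of $c$ and all its prerequisites for $a$. The constraint on bundles is that $c\in M(a)$ implies $D_a(c)\subseteq M(a)$. As in \cite{CKM16}, we assume that $D_a(c)\subseteq P(a)$ whenever $c\in P(a)$.

\subsection{Corequisites}
In the model {\sc cacr}, the courses are partitioned into \emph{classes} of corequisites, and the partition is common to all applicants. The constraint is that every bundle is a union of classes.

\section{Compulsory prerequisites}\label{s_pr}
\subsection{Finding a POM}
A \emph{policy} is a sequence of applicants in which each $a$ occurs $q(a)$ times.\footnote{In \cite{CKM16} an applicant may occur up to $q(a)$ times. Some lower bound is needed, since the empty sequence yields the empty matching. Our proof applies to every sequence of at most $N$ turns after which each applicant is full or has reached the end of her list.} Algorithm \ref{alg} is the mechanism {\sf SM-CAPR} of \cite{CKM16}, with its capacity checks written as one test.

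\begin{algorithm}[ht]
\caption{{\sf SM-CAPR}}\label{alg}
\begin{algorithmic}[1]
\State $M:=\emptyset$
\For{each entry $a$ of the policy, in order}
  \While{$P(a)$ contains a course that $a$ has not inspected}
    \State $a$ inspects the first such course $c$
    \State $M^+:=M\cup(\{a\}\times D_a(c))$
    \If{$c\notin M(a)$ and $M^+$ exceeds no capacity}
      \State $M:=M^+$, and the turn of $a$ ends
    \EndIf
  \EndWhile
\EndFor
\State \Return $M$
\end{algorithmic}
\end{algorithm}

\begin{thm}[{\cite[Theorem 5]{CKM16}}]\label{t_alg}
For every instance of {\sc capr} and every policy, {\sf SM-CAPR} returns a POM in time $O(N+n_2(L+\Delta))$.
\end{thm}
\begin{proof}
The output $M$ is a matching by construction. Each turn gives the applicant a new course or takes her to the end of her list, so anyone who has not reached the end of her list finishes full. Letting these applicants inspect their remaining courses changes nothing. We may therefore order all acceptable pairs by their time of inspection.

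Let $M'\ne M$ be a matching, and let $(a,c)$ be the earliest pair in $M\oplus M'$. Suppose that $(a,c)\in M'\setminus M$. The set $M^+$ formed when $a$ inspected $c$ consists of $(a,c)$, some earlier pairs of $M$, and the pairs that these require as prerequisites. All of them lie in $M'$, so
\[M^+\subseteq M'.\]
Thus $M^+$ exceeded no capacity and $a$ received $c$, a contradiction. Hence $(a,c)\in M\setminus M'$. Since $a$ inspects courses in order of preference, $c$ is her best course in $M(a)\oplus M'(a)$. She therefore prefers $M$, and $M'$ does not dominate $M$.

An inspection by $a$ takes time $O(n_2+\Delta_a)$: find $D_a(c)$ by a graph search from $c$, and check the capacities using counters. She makes at most $|P(a)|\le n_2$ inspections. Summing over the applicants, and adding the $N$ turns, gives $O(N+n_2L+n_2\Delta)$.
\end{proof}

\subsection{Testing for Pareto optimality}
Let {\sc dom capr} be the problem of deciding whether a given matching in an instance of {\sc capr} is dominated. We reduce from the following NP-complete problem \cite{GJS76}.
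\begin{quote}
\emph{Name:} {\sc 3-colouring}\\
\emph{Instance:} a graph $G=(V,E)$ of maximum degree at most 4.\\
\emph{Question:} is there a map $f:V\to\{1,2,3\}$ with $f(u)\ne f(v)$ for every edge $uv$?
\end{quote}
Case (a) of the next theorem contains \cite[Theorem 9]{CKM16}, and case (b) was left open there.

\begin{thm}\label{t_dom}
{\sc dom capr} is NP-complete, even if every course has capacity 1, every applicant has capacity 6 and finds all courses acceptable, and either one of the following restrictions is imposed:
\begin{itemize}\itemsep0pt
\item[(a)] for each applicant, each course has at most one immediate prerequisite;
\item[(b)] all applicants have the same prerequisites.
\end{itemize}
\end{thm}
\begin{proof}
A dominating matching is a certificate, so the problem is in NP.

Let $G$ be an instance of {\sc 3-colouring} with $V=\{1,\dots,n\}$ and $n\ge2$, and read $n+1$ as $1$. For each edge $e$, create courses $e^1,e^2,e^3$. For each vertex $v$, create courses $t_v^1,t_v^2,t_v^3$, a set $Y_v$ of six further courses, one of which is named $y_v$, and an applicant $a_v$ with the list
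\[P(a_v):\quad t_v^1,\ t_v^2,\ t_v^3,\ \text{the courses of }Y_v,\ \text{all other courses}.\]
The capacities are as in the statement. For each colour $k$, define the following set of at most six courses:
\[B_v^k=\{t_v^k\}\cup\{e^k: e\text{ is incident with }v\}\cup\{y_{v+1}\}.\]
In case (a), the prerequisites of $a_v$ arrange each of $B_v^1,B_v^2,B_v^3$ as a chain from $t_v^k$ to $y_{v+1}$. These three chains share only their last course, so (a) holds. In case (b), for all $v$ and $k$ and for all applicants, the prerequisites of $t_v^k$ are the other members of $B_v^k$. In both cases $D_{a_v}(t_v^k)=B_v^k$, and no course of $Y_v$ has a prerequisite. Let $M$ be the matching with $M(a_v)=Y_v$ for all $v$. We show that $M$ is dominated if and only if $G$ is 3-colourable.

If $f$ is a 3-colouring, the sets $B_v^{f(v)}$ are pairwise disjoint. Giving $B_v^{f(v)}$ to $a_v$ for every $v$ makes every applicant better off.

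Conversely, let $M'$ dominate $M$. If the bundle of $a_v$ changes, it must improve. As $Y_v$ fills her capacity and only $t_v^1,t_v^2,t_v^3$ are ranked above it, she obtains some $t_v^k$, and hence all of $B_v^k$. This set contains $y_{v+1}$, so the bundle of $a_{v+1}$ changes too. Some bundle changes, so going round the cycle we find that every $a_v$ holds some $B_v^k$. Give $v$ such a colour $k$. The two ends of an edge $e$ cannot both have colour $k$, because $e^k$ has capacity 1.
\end{proof}

\subsection{Finding large POMs}\label{s_large}
The following elementary observation certifies Pareto optimality in both remaining theorems.

\begin{lem}\label{l_master}
In {\sc capr} or {\sc cacr}, suppose that there is a master list and that every course has capacity 1. Then a matching $M$ that assigns every course is a POM.
\end{lem}
\begin{proof}
Given a matching $M'\ne M$, let $c$ be the first course on the master list with $M'(c)\ne M(c)$. The applicant who holds $c$ in $M$ loses it in $M'$, and no better course changes hands. So she prefers $M$.
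\end{proof}

Our starting point is the following NP-complete problem \cite[Problem SP2]{GJ79}.
\begin{quote}
\emph{Name:} \xc\\
\emph{Instance:} a set $X$ of $3n$ elements and a family $\mathcal T$ of $m$ three-element subsets of $X$, where $m\ge n\ge1$.\\
\emph{Question:} is there an \emph{exact cover}, that is, are there $n$ members of $\mathcal T$ whose union is $X$?
\end{quote}
From $(X,\mathcal T)$ we build an instance $I$ with $3m$ courses of capacity 1. They are the elements of $X$, together with $m-n$ disjoint \emph{blocks} of three new courses each. Order the courses arbitrarily to form a master list. For each $T\in\mathcal T$ there is an applicant $a_T$ of capacity 3, who finds acceptable the courses of $T$ and of all blocks.

The only constraints are inside the blocks. In the {\sc capr} version of $I$, two courses of each block have the third as a prerequisite, for all applicants. In the {\sc cacr} version, each block is a class and each element of $X$ is a class by itself. In both versions, anyone who holds part of a block holds its third course, so no block can be shared between applicants.

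\begin{lem}\label{l_cover}
In either version, $I$ has a matching that assigns every course if and only if $(X,\mathcal T)$ has an exact cover.
\end{lem}
\begin{proof}
Given an exact cover, assign $T$ to $a_T$ for each $T$ in the cover, and one block to each of the other $m-n$ applicants. Conversely, if every course is assigned, then each block goes to a single applicant and fills her capacity. The other $n$ applicants hold all of $X$, so their triples cover $X$.
\end{proof}

The next theorem contains Theorems 10 and 12 and Corollary 11 of \cite{CKM16}, and imposes all their restrictions at once.

\begin{thm}\label{t_max}
Given an instance of {\sc capr} and an integer $K$, it is NP-complete to decide whether there is a matching of size at least $K$, and NP-hard to decide whether there is a POM of size at least $K$. This holds even if all applicants have the same prerequisites, every course has capacity 1 and at most one prerequisite, and every applicant has capacity 3 (or every applicant has capacity 4).
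\end{thm}
\begin{proof}
The first problem is clearly in NP. Take the {\sc capr} version of $I$ and $K=3m$. A matching of size $K$ assigns every course, so it is a POM by Lemma \ref{l_master}. By Lemma \ref{l_cover}, one exists exactly when there is an exact cover.

For capacity 4, give each applicant one more unit of capacity and a new unconstrained course of capacity 1 that is acceptable only to her. Append these courses to the master list and take $K=4m$. A matching that assigns every course must use each extra unit on the private course, so the same argument applies.
\end{proof}

\section{Corequisites}\label{s_coreq}
A POM can be found in polynomial time in {\sc cacr} as well. First delete from each list the classes that it contains only in part. Then run Algorithm \ref{alg}, taking $D_a(c)$ to be the class of $c$. The correctness proof of Theorem \ref{t_alg} applies unchanged.

Now let {\sc max pom cacr} be the problem of finding a POM of maximum size in an instance of {\sc cacr}. Adding one applicant to $I$ gives \cite[Theorem 19]{CKM16}.

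\begin{thm}\label{t_inapprox}
{\sc max pom cacr} is NP-hard. Unless P=NP, there is no $\varepsilon>0$ for which it can be approximated in polynomial time within a factor of $N^{1-\varepsilon}$, where $N$ is the total capacity of the applicants. This holds even if there is a master list, every course has capacity 1, and all applicants but one have capacity 3.
\end{thm}
\begin{proof}
Fix $\varepsilon>0$ and an integer $k\ge2$ with $k\varepsilon>1$, and put $N=(3m)^k$. Take the {\sc cacr} version of $I$. Append to the master list a new class $Z$ of $N-3m\ge3$ courses, each of capacity 1. Add an applicant $b$ of capacity $|Z|$ who finds every course acceptable; nobody else finds $Z$ acceptable. The applicants now have total capacity $N$, and the instance has polynomial size.

If there is an exact cover, assign all courses of $I$ by Lemma \ref{l_cover}, and give $Z$ to $b$. By Lemma \ref{l_master}, this is a POM of size $N$.

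If there is no exact cover, consider a matching in which $b$ holds $Z$. She is full, so by Lemma \ref{l_cover} some course of $I$ is unassigned, and hence so is its whole class. This class has at most three courses, all of which $b$ ranks above $Z$. Exchanging $Z$ for it makes her better off and affects nobody else. Thus no POM assigns a course of $Z$, and every POM has size at most $3m$.

This gap proves NP-hardness. Moreover, when there is an exact cover, an $N^{1-\varepsilon}$-approximation algorithm returns a POM of size at least $N^{\varepsilon}=(3m)^{k\varepsilon}>3m$. Such an algorithm would therefore decide \xc.
\end{proof}

\section{Open problems and directions for future research}\label{s_open}
The constructions above leave two questions unanswered.
\begin{enumerate}
\item {\bf Combining the restrictions.} Theorem \ref{t_dom} imposes (a) or (b), but not both. What is the complexity of {\sc dom capr} when both hold and course capacities are arbitrary?
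\item {\bf Approximation under prerequisites.} The gap in Theorem \ref{t_inapprox} relies on $b$ being unable to keep only part of $Z$. Prerequisites alone cannot enforce this. What is the best approximation ratio achievable in polynomial time for a largest POM in {\sc capr}?
\end{enumerate}

\end{document}
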